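\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MAE}{\mathsf{MAE}}
\DeclareMathOperator{\Subopt}{Subopt}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Second-Order Value Learning Without Paying for the Actions}
\author{Claude}
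\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reward-sensitive classification with $A$ actions and a realizable class $\cF$, log-loss regression is known to have suboptimality and mean absolute error of order $\sqrt{(1-v^\star)A\log|\cF|/n}+A\log|\cF|/n$. Under the same assumptions, we construct an estimator for which both are of order $\sqrt{\sigma_\star^2\log|\cF|/n}+\log|\cF|/n$, where $\sigma_\star^2\le v^\star(1-v^\star)$ is the average conditional variance of the reward of the optimal action. This rate is minimax optimal and does not involve $A$. We show that no fixed regression loss attains it. We also show that the factor $A$ is unavoidable, up to logarithms, for learners that minimize subexponentially many adaptively chosen losses, if each loss is a sum over actions. Finally, we give a loss that couples the actions and is recentered at the previous fit. After $O(\log\log n)$ rounds of fitting, it attains the optimal suboptimality and, up to a factor $\log n$, the same rate for the mean absolute error of the greedy values.
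\end{abstract}

\section{Introduction}

A value-based method estimates the expected reward of every action and then plays the action with the largest estimate. How well it does depends on how the estimate is fitted. \citet{foster2021} proved that fitting with the log-loss gives a \emph{first-order} bound, which shrinks as the optimal value $v^\star$ approaches one, and that the squared loss does not. \citet{ayoub2025} traced this difference to the mean absolute error (MAE). Their main result, stated in \eqref{eq:old} below, bounds the suboptimality of the log-loss minimizer together with its MAE along the optimal and the learned policies.

That bound has two weaknesses. It grows with the number of actions $A$, even though the reward of every action is observed. It also measures noise by $1-v^\star$, which can be large when the rewards are deterministic. Earlier work addresses these points in part. \citet{wang2024central}, following \citet{wang2024more}, bound the suboptimality in terms of the variance of the optimal policy. They keep the factor $A$ and require a realizable class of reward \emph{distributions}. For regression with a single output, \citet{li2025} and \citet{li2026} obtain variance-dependent, or \emph{second-order}, MAE bounds from realizability of the mean alone, the latter by analyzing an estimator of \citet{baraud2025}. Applied to context--action pairs, these bounds involve both $A$ and the variances of all actions. Direct search over policies avoids $A$ \citep[see][]{foster2021}, and with a variance penalty its error scales with the total variance of the optimal policy's reward \citep{maurer2009}. That variance includes the variation of the optimal value across contexts, and the method returns no value estimate.

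We remove both weaknesses with no additional assumption. Theorem~\ref{thm:main} replaces $A$ by $1$ in \eqref{eq:old}, and $1-v^\star$ by the conditional variance of the optimal action, with no increase in the constants. The resulting rate is minimax optimal. The estimator is not the minimizer of a regression loss, and two negative results show that it cannot be. Every fixed loss has error of order $\sqrt{A/n}$ on some low-variance problem (Theorem~\ref{thm:fixed}). Moreover, the factor $A$ survives adaptive refitting whenever the losses are sums over actions (Theorem~\ref{thm:oracle}).

We then introduce a \emph{recentered} log-loss and use it in an objective that avoids both obstructions. This recovers most of the guarantee with $O(\log n\log\log n)$ empirical risk minimizations (Theorem~\ref{thm:refit}). These minimizations are not convex, and we make no claim about solving them faster than by enumerating the class.

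\section{Definitions}

We work in the setting of \citet{ayoub2025}. This section fixes the notation, defines the error and the noise along a policy, and records the bound to be improved. All functions of the context are assumed measurable.

\subsection{Problem: Reward-Sensitive Classification}

Let $\cS$ be a set of contexts and $\cA=\{1,\dots,A\}$ a set of actions. The learner observes $n$ independent copies $(S_i,R_i)$ of a pair $(S,R)$ with values in $\cS\times[0,1]^{\cA}$. The coordinates of $R$ may depend on each other in any way. We write $\E_n$ for the average over the sample, and $r(s,a)=\E[R(a)\mid S=s]$. A policy $\pi$ has value $v^\pi=\E\sum_a\pi(a\mid S)r(S,a)$ and suboptimality $\Subopt(\pi)=v^\star-v^\pi$, where $v^\star=\E\max_a r(S,a)$.

\begin{assumption}[Realizability]\label{ass:real}
The class $\cF\subseteq[0,1]^{\cS\times\cA}$ satisfies $2\le|\cF|<\infty$ and $r\in\cF$.
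\end{assumption}

For a function $f$, let $V_f(s)=\max_a f(s,a)$, and let the greedy policy $\pi_f(s)$ be the smallest action attaining this maximum. We put $\pi^\star=\pi_r$.

\subsection{Problem: Regression Along a Policy}

For a deterministic policy $\pi$, abbreviate $f(s,\pi)=f(s,\pi(s))$ and $R(\pi)=R(\pi(S))$. The error of $f$ and the noise level along $\pi$ are
\[
\MAE_\pi(f)=\E\bigl|f(S,\pi)-r(S,\pi)\bigr|,
\qquad
\sigma^2(\pi)=\E\bigl(R(\pi)-r(S,\pi)\bigr)^2 .
\]
These expectations are over a fresh pair $(S,R)$. Let $\sigma_\star=\sigma(\pi^\star)$. Since $R(\pi^\star)$ lies in $[0,1]$ and has mean $v^\star$,
\begin{equation}\label{eq:var}
\sigma_\star^2\le \operatorname{Var}R(\pi^\star)\le v^\star(1-v^\star),
\end{equation}
and the same holds for every deterministic optimal policy.

\subsection{Solution: Value-Based Methods}

The two problems are linked by the inequality $f(s,\pi^\star)\le f(s,\pi_f)$, which gives
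\begin{equation}\label{eq:greedy}
\Subopt(\pi_f)\le\MAE_{\pi^\star}(f)+\MAE_{\pi_f}(f).
\end{equation}
The standard method picks a loss $\ell$ and acts greedily with respect to
\begin{equation}\label{eq:erm}
\hat f_\ell\in\argmin_{f\in\cF}\sum_{i=1}^n\sum_{a\in\cA}\ell\bigl(f(S_i,a),R_i(a)\bigr).
\end{equation}
For the log-loss $\ell_{\log}(x,y)=-y\log x-(1-y)\log(1-x)$, \citet[Section~3.1]{ayoub2025} show that, with probability at least $1-\delta$, both sides of \eqref{eq:greedy} at $f=\hat f_{\ell_{\log}}$ are at most
\begin{equation}\label{eq:old}
16\sqrt{\frac{2(1-v^\star)A\log(|\cF|/\delta)}{n}}+\frac{136A\log(|\cF|/\delta)}{n}.
\end{equation}

\section{The Noise of the Optimal Action as the Measure of Difficulty}

Inequality \eqref{eq:greedy} involves two actions per context, whereas \eqref{eq:erm} adds up the noise of all $A$. This suggests checking each candidate along one policy at a time, with a tolerance that matches the noise of that policy. A candidate that passes every check is accurate along $\pi^\star$ at a rate set by $\sigma_\star$. Its own greedy policy may still be noisy. But $r$ passes the checks too, so the surviving candidate with the \emph{least noisy} greedy policy is essentially no noisier than $\pi^\star$.

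\subsection{Positive Results}

Fix $\delta\in(0,1)$ and a finite set $\Pi$ of deterministic policies that contains $\pi_f$ for every $f\in\cF$. Put $\eps=\log(4|\cF||\Pi|/\delta)/n$. For $\pi\in\Pi$ and $f,g\in\cF$, define
\begin{gather*}
\hat\sigma^2(\pi)=\min_{h\in\cF}\E_n\bigl(R(\pi)-h(S,\pi)\bigr)^2,
\qquad
b(\pi)=\hat\sigma(\pi)\sqrt{2\eps}+\tfrac73\eps,\\
T_\pi(f,g)=\E_n\Bigl[\bigl(R(\pi)-f(S,\pi)\bigr)\sign\bigl(g(S,\pi)-f(S,\pi)\bigr)\Bigr],
\end{gather*}
with $\sign(0)=0$. The estimator is
\begin{equation}\label{eq:est}
\hat f\in\argmin_{f\in\cF_n}\hat\sigma(\pi_f),
\qquad
\cF_n=\bigl\{f\in\cF: T_\pi(f,g)\le b(\pi)\text{ for all }g\in\cF,\ \pi\in\Pi\bigr\}.
\end{equation}
If $\cF_n$ is empty, $\hat f$ is any element of $\cF$. Let $\hat\pi=\pi_{\hat f}$. No variance has to be known or modeled.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:real}, with probability at least $1-\delta$,
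\begin{align}
\MAE_\pi(\hat f)&\le4\sigma(\pi)\sqrt{2\eps}+16\eps\quad\text{for every }\pi\in\Pi,\label{eq:allpi}\\
\MAE_{\hat\pi}(\hat f)&\le4\sigma_\star\sqrt{2\eps}+16\eps.\label{eq:own}
\end{align}
In particular, for $\Pi=\{\pi_f:f\in\cF\}$, on the same event
\begin{equation}\label{eq:new}
\Subopt(\hat\pi)\le\MAE_{\pi^\star}(\hat f)+\MAE_{\hat\pi}(\hat f)
\le16\sqrt{\frac{2\sigma_\star^2\log(|\cF|/\delta)}{n}}+\frac{128\log(|\cF|/\delta)}{n}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. By \eqref{eq:var}, the bound \eqref{eq:new} is smaller than \eqref{eq:old} on every problem. It is of order $1/n$ whenever the reward of the optimal action is determined by the context, however numerous and noisy the other actions are. For a single policy, $T_\pi$ is the sign statistic of \citet{baraud2025}, a regression analogue of the Scheff\'e test \citep{devroye2001}. When $A=1$, the theorem recovers the rate of \citet{li2025} and \citet{li2026}. The ingredients added here are the tolerances $b(\pi)$ and the selection rule in \eqref{eq:est}.

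The theorem has two further consequences. The first controls all actions at once. The second matches or improves \eqref{eq:old} with one observed reward per context in place of $A$.

\begin{corollary}\label{cor:more}
Let Assumption~\ref{ass:real} hold.
\begin{enumerate}
\item[(a)] Let $\sigma_{\max}^2=\E\max_a\operatorname{Var}(R(a)\mid S)$. There is a set $\Pi$, determined by $\cF$ and of size at most $2|\cF|^2$, such that on the event of Theorem~\ref{thm:main}
\[
\E\max_{a}\bigl|\hat f(S,a)-r(S,a)\bigr|\le4\sigma_{\max}\sqrt{2\eps}+16\eps .
\]
If the maximum on the left is restricted to the actions that are optimal at $S$, then $\sigma_{\max}^2$ can be replaced by $v^\star(1-v^\star)$.
\item[(b)] Suppose the learner sees only $(S_i,I_i,R_i(I_i))$, where the $I_i$ are uniform actions, independent of each other and of the data. There is an estimator with values in $\cF$ for which, with probability at least $1-\delta$, both sides of \eqref{eq:greedy} are at most
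\[
16\sqrt{\frac{2\sigma_\star^2A\log(|\cF|/\delta)}{n}}+\frac{128A\log(|\cF|/\delta)}{n}.
\]
\end{enumerate}
\end{corollary}

\subsection{Negative Results}

We give three lower bounds, all proved in Appendix~\ref{app:neg}. The first is a standard hypercube argument \citep[Chapter~2]{tsybakov2009}. It shows that the dependence of \eqref{eq:new} on $\sigma_\star$, $|\cF|$ and $n$ is optimal.

\begin{proposition}\label{prop:minimax}
Let $A=2$, let $1\le d\le n$ be integers, and let $\sigma\in[0,1/2]$. There is a class with $|\cF|=2^d$ such that every learner, on some realizable problem with $\sigma_\star\le\sigma$, has
\[
\Subopt(\hat\pi)\ge\frac1{128}\Bigl(\sigma\sqrt{\frac dn}+\frac dn\Bigr)
\qquad\text{with probability at least }\frac1{32}.
\]
\end{proposition}

The second result rules out reaching \eqref{eq:new} by a better choice of $\ell$ in \eqref{eq:erm}. The loss may depend on $n$ and $A$, and it need not be convex, continuous or minimized by the mean. Ties in \eqref{eq:erm} are broken by any fixed order on $\cF$.

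\begin{theorem}\label{thm:fixed}
Let $A\ge1$ and $n\ge\max\{A,2\}$, and let $\ell$ be any loss that is finite on $(0,1)\times[0,1]$. There is a realizable problem with two contexts, $|\cF|=2$ and $\sigma_\star^2\le\sqrt{A/n}$ on which, with probability at least $1/44$,
\[
\MAE_{\pi^\star}(\hat f_\ell)\ge\frac1{10}\sqrt{\frac An}
\qquad\text{and, if $A\ge2$,}\qquad
\Subopt(\pi_{\hat f_\ell})\ge\frac1{10}\sqrt{\frac An}.
\]
\end{theorem}

On these problems, Theorem~\ref{thm:main} gives $O(A^{1/4}n^{-3/4})$ for fixed $\delta$. Earlier lower bounds of this kind treat one loss at a time: the squared loss is not first-order \citep{foster2021,ayoub2025}, and the log-loss is not second-order \citep{wang2024central}. We reuse the rare noisy context of \citet{foster2021}, and add a pigeonhole argument and a coupling that handle all losses together.

Theorem~\ref{thm:fixed} leaves room for methods that refit with new weights, targets or losses. To cover them, define a \emph{per-action oracle} for $\cF$. It receives functions $\ell_{s,a}:[0,1]\to\mathbb R\cup\{+\infty\}$ for finitely many pairs $(s,a)$, and returns an exact minimizer of
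\[
\sum_{s,a}\ell_{s,a}\bigl(f(s,a)\bigr)\qquad\text{over }f\in\cF.
\]
Weighted least squares and log-loss regression are special cases. A \emph{$Q$-call learner} is given the sample, the law of $S$ and the number $|\cF|$, and accesses $\cF$ only through at most $Q$ calls to such an oracle. Each call may depend arbitrarily on the sample and on earlier answers. The learner may randomize, has unlimited computation, and may output any policy.

\begin{theorem}\label{thm:oracle}
Let $A=2^k$ with $k\ge7$, let $m\ge1$ be an integer, and let $n\ge Am/64$ and $Q\le\frac18\exp(32m/A^3)$. For every $Q$-call learner there are a realizable problem with $v^\star=1$ and $\log_2|\cF|\le2k^2m$, and a per-action oracle for $\cF$, such that with probability at least $2/3$
\[
\Subopt(\hat\pi)\ge\frac{Am}{256\,n}\ge\frac{A\log_2|\cF|}{512\,n\,(\log_2A)^2}.
\]
\end{theorem}

Thus at $v^\star=1$, the bound \eqref{eq:old} is optimal among these learners up to a factor of order $\log^2A$, while \eqref{eq:new} is smaller than \eqref{eq:old} by a factor $A$. For fixed $A$ and $n=Am/64$, the permitted number of calls is exponential in $n$. The idea is that a sum over actions does not distinguish one recommended action in every context from many recommended actions in a few contexts. A small class of functions of the second kind is then enough to hide $r$ from the oracle.

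\section{Recentering the Log-Loss}

The estimator \eqref{eq:est} compares all pairs of functions along all policies. We now look for a method that uses $\cF$ only through a few minimizations of a sum of per-sample losses. The case $A=1$ of Theorem~\ref{thm:fixed} shows that the loss cannot be fixed in advance, and Theorem~\ref{thm:oracle} shows that it must couple the actions.

The derivative of $\ell_{\log}(x,y)$ in $x$ is $(x-y)/(x(1-x))$. The log-loss therefore gives large weight to errors near $0$ and $1$, which helps only if the true values lie there. We move this weight to a point of our choice, and take that point to be the previous estimate.

\paragraph{Recentered Log-Loss.}
For a center $c\in[0,1]$, define
\[
\ell_c(x,y)=\sqrt{(x-c)^2+n^{-2}}-(y-c)\asinh\bigl(n(x-c)\bigr).
\]
Up to terms free of $x$, this is the Bregman divergence of the hyperbolic entropy of \citet{ghai2020}, shifted to $c$. It recovers the mean for every center, and it does so more sharply when the center is close to the mean.

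\begin{proposition}\label{prop:proper}
Let $Y\in[0,1]$ have mean $\mu$. For all $x,c\in[0,1]$,
\[
\E\,\ell_c(x,Y)-\E\,\ell_c(\mu,Y)=\ell_c(x,\mu)-\ell_c(\mu,\mu)\ge\frac{(x-\mu)^2}{2\bigl(|x-\mu|+|c-\mu|+1/n\bigr)}.
\]
\end{proposition}

\begin{proof}
The equality holds because $\ell_c$ is affine in $y$. Differentiating in the first argument gives
\[
\ell_c(x,\mu)-\ell_c(\mu,\mu)=\int_\mu^x\frac{u-\mu}{\sqrt{(u-c)^2+n^{-2}}}\,du .
\]
For $u$ between $\mu$ and $x$, the denominator is at most $|x-\mu|+|c-\mu|+1/n$.
\end{proof}

We apply this loss to the greedy action only. Let $n\ge4$, and in this section and Appendix~\ref{app:refit} put
\[
\eps=\frac{\log(4|\cF|^2/\delta)}{n},\quad J=\asinh(n),\quad K=\lceil\log_2\log_2n\rceil,\quad
\Lambda=\bigl\{2^{-j}:j=0,\dots,\lceil\tfrac12\log_2n\rceil\bigr\}.
\]
For $f,g\in\cF$ and $\lambda\in\Lambda$, let
\[
\Phi_{g,\lambda}(f)=\E_n\Bigl[\frac1J\,\ell_{V_g(S)}\bigl(V_f(S),R(\pi_f)\bigr)-2R(\pi_f)+\lambda\bigl(R(\pi_f)-V_f(S)\bigr)^2\Bigr]+\frac{5\eps}{\lambda}.
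\]
The first term fits the greedy value and the second favors good greedy actions. The last two form a variance penalty in the spirit of \citet{maurer2009}, applied to residuals. Starting from any $f_0\in\cF$, compute
\begin{equation}\label{eq:iter}
(f_t,\lambda_t)\in\argmin_{f\in\cF,\ \lambda\in\Lambda}\Phi_{f_{t-1},\lambda}(f),\qquad t=1,\dots,K.
\end{equation}
All rounds use the same sample. The procedure makes $K|\Lambda|=O(\log n\log\log n)$ minimizations over $\cF$, each of a sum whose $i$th term depends on $f$ only through the vector $f(S_i,\cdot)$.

\begin{theorem}\label{thm:refit}
Let Assumption~\ref{ass:real} hold, let $n\ge4$, and put $\eta=10\sigma_\star\sqrt\eps+18\eps$. With probability at least $1-\delta$, the function $f_K$ and its greedy policy $\pi_K$ satisfy
\[
\Subopt(\pi_K)\le3\eta,
\qquad
\max\bigl\{\MAE_{\pi_K}(f_K),\ \E|V_{f_K}(S)-V_r(S)|\bigr\}\le26\,\eta\log(3n).
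\]
\end{theorem}

The proof is in Appendix~\ref{app:refit}. Each round replaces the error by roughly its geometric mean with $J\eta$, which explains the number of rounds. The Cauchy--Schwarz step behind this is modeled on the use of triangular discrimination by \citet{foster2021}, with the previous error in the role of $1-v^\star$.

\begin{remark}
Compared with Theorem~\ref{thm:main}, the value errors lose a factor $\log n$, and we do not bound $\MAE_{\pi^\star}(f_K)$. If an output outside $\cF$ is allowed, the second difference disappears. The function $f^+=\max\{f_K,V_{f_K}-1/n\}$ has the same greedy policy and greedy values as $f_K$, and $\MAE_{\pi^\star}(f^+)\le\E|V_{f_K}(S)-V_r(S)|+1/n$. It carries no information about the values of suboptimal actions.
\end{remark}

\section{Conclusion}

With a finite realizable class and fully observed rewards, the minimax suboptimality and the MAE that controls it are determined by the sample size, the size of the class and the noise of the optimal action. The factor $A$ in earlier bounds is a cost of adding up losses across actions, and the lack of variance adaptivity is a cost of fixing the loss in advance. Two questions remain open here: whether the factor $\log n$ in Theorem~\ref{thm:refit} can be removed, and whether convex losses that couple the actions can give bounds free of $A$ for general classes.

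\appendix

\section{Additional Notation}

For a deterministic policy $\pi$, let $\xi_\pi=R(\pi)-r(S,\pi)$. Then $|\xi_\pi|\le1$, $\E[\xi_\pi\mid S]=0$ and $\E\xi_\pi^2=\sigma^2(\pi)$. For $f\in\cF$, let
\[
\Delta_f=V_r(S)-r(S,\pi_f)\in[0,1],
\]
so that $\E\Delta_f=\Subopt(\pi_f)$. We write $x_+=\max\{x,0\}$, and omit the argument $S$ from $V_f(S)$ inside averages.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the following inequalities, for $f\in\cF$ and $\pi\in\Pi$:
\begin{align}
T_\pi(r,f)&\le\sigma(\pi)\sqrt{2\eps}+\eps/3,\label{eq:e1}\\
\sigma(\pi)&\le\sqrt{\E_n(R(\pi)-f(S,\pi))^2}+\sqrt{2\eps},\label{eq:e2}\\
\sqrt{\E_n\xi_\pi^2}&\le\sigma(\pi)+\sqrt{\eps/2},\label{eq:e3}\\
\MAE_\pi(f)&\le2\,\E_n|f(S,\pi)-r(S,\pi)|+2\eps.\label{eq:e4}
\end{align}
Each fails with probability at most $e^{-n\eps}$ by Lemma~\ref{lem:conc}. For \eqref{eq:e1}, apply part (a) to $\xi_\pi\sign(f(S,\pi)-r(S,\pi))$. For \eqref{eq:e2}, apply part (b) to $(R(\pi)-f(S,\pi))^2$, whose mean is at least $\sigma^2(\pi)$. Inequalities \eqref{eq:e3} and \eqref{eq:e4} follow from parts (c) and (b). There are at most $4|\cF||\Pi|$ inequalities, so all of them hold with probability at least $1-\delta$. We work on this event.

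By \eqref{eq:e2}, \eqref{eq:e3} and realizability, $\sigma(\pi)-\sqrt{2\eps}\le\hat\sigma(\pi)\le\sigma(\pi)+\sqrt{\eps/2}$. Hence
\begin{equation}\label{eq:sandwich}
\sigma(\pi)\sqrt{2\eps}+\tfrac13\eps\le b(\pi)\le\sigma(\pi)\sqrt{2\eps}+\tfrac{10}3\eps .
\end{equation}
The left inequality and \eqref{eq:e1} show that $r\in\cF_n$. So $\cF_n$ is nonempty and $\hat f\in\cF_n$. The rewards cancel when we add the two statistics for $\hat f$ and $r$:
\[
\E_n|\hat f(S,\pi)-r(S,\pi)|=T_\pi(\hat f,r)+T_\pi(r,\hat f)\le2b(\pi).
\]
By \eqref{eq:e4}, $\MAE_\pi(\hat f)\le4b(\pi)+2\eps$ for every $\pi\in\Pi$. The right inequality in \eqref{eq:sandwich} now gives \eqref{eq:allpi}, because $40/3+2\le16$. Since $r\in\cF_n$, the selection rule ensures $b(\hat\pi)\le b(\pi^\star)$, which gives \eqref{eq:own}.

If $\Pi=\{\pi_f:f\in\cF\}$, then $4|\cF||\Pi|/\delta\le(|\cF|/\delta)^4$, so $\eps\le4\log(|\cF|/\delta)/n$. Adding \eqref{eq:allpi} at $\pi^\star$ to \eqref{eq:own} and using \eqref{eq:greedy} proves \eqref{eq:new}.
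\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
(a) For $f,g\in\cF$, let $\pi_{f,g}(s)$ be the smallest action maximizing $|f(s,a)-g(s,a)|$. Define $\pi'_{f,g}(s)$ in the same way, with $a$ restricted to the maximizers of $g(s,\cdot)$. Let $\Pi$ consist of all these policies. It contains $\pi_f=\pi'_{f,f}$. Apply \eqref{eq:allpi} to $\pi_{\hat f,r}$ and to $\pi'_{\hat f,r}$. The first has $\sigma^2(\pi_{\hat f,r})\le\sigma_{\max}^2$. The second is an optimal policy, so \eqref{eq:var} applies to it.

(b) The proof of \eqref{eq:allpi} and \eqref{eq:own} uses only that each $f$ has a fixed policy $\pi_f\in\Pi$ attached to it. It does not use that $\pi_f$ is greedy. Apply it with context $(S,I)$, the fully observed rewards $R'(a)=\II\{a=I\}R(a)$, and the functions $f'((s,i),a)=\II\{a=i\}f(s,a)$. Attach to $f'$ the original policy $\pi_f$, which ignores $i$, and let $\Pi$ be the set of these policies. The new problem is realizable. For $\pi\in\Pi$, both $\sigma^2(\pi)$ and $\MAE_\pi$ equal their original values divided by $A$. Multiply the resulting bounds by $A$ and use \eqref{eq:greedy} in the original problem.
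\end{proof}

\section{Proof of Theorem~\ref{thm:refit}}\label{app:refit}

\begin{proof}
Since $n\ge4$, we have $2\le J\le\log(3n)$. Also $\eps\ge1/n$. For $f,g\in\cF$, write $\xi_f=\xi_{\pi_f}$ and
\[
w_f=\E_n\bigl(R(\pi_f)-V_f\bigr)^2,\qquad
\pen(f)=\min_{\lambda\in\Lambda}\Bigl(\lambda w_f+\frac{5\eps}\lambda\Bigr),\qquad
\omega_{f,g}=2+\frac{\asinh(n(V_f-V_g))}J .
\]
The weight $\omega_{f,g}$ is a function of $S$ with values in $[1,3]$.

\medskip\noindent\textbf{The good event.}
For $f,g\in\cF$, consider
\begin{align}
\E_n[\omega_{f,g}\xi_f]&\le3\sigma(\pi_f)\sqrt{2\eps}+\eps,
&-\E_n[\omega_{r,g}\xi_r]&\le3\sigma_\star\sqrt{2\eps}+\eps,\label{eq:g1}\\
\sigma(\pi_f)&\le\sqrt{w_f}+\sqrt{2\eps},
&\sqrt{w_r}&\le\sigma_\star+\sqrt{\eps/2},\label{eq:g2}\\
\E\Delta_f&\le2\E_n\Delta_f+2\eps,
&\E|V_f-V_r|&\le2\E_n|V_f-V_r|+2\eps.\label{eq:g3}
\end{align}
Each inequality fails with probability at most $e^{-n\eps}$. For \eqref{eq:g1}, apply Lemma~\ref{lem:conc}(a) to $\omega_{f,g}\xi_f/3$ and $-\omega_{r,g}\xi_r/3$. The others follow from parts (b) and (c), as in Appendix~\ref{app:main}. There are $|\cF|^2+4|\cF|+1\le4|\cF|^2$ inequalities, so all hold with probability at least $1-\delta$. The rest of the argument is deterministic. Because the event covers all pairs $(f,g)$, it applies to the data-dependent iterates.

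\medskip\noindent\textbf{The penalty.}
By the AM--GM inequality, $\pen(f)\ge2\sqrt{5\eps w_f}\ge3\sqrt{2\eps w_f}$. With \eqref{eq:g1} and \eqref{eq:g2}, this gives
\begin{equation}\label{eq:pen1}
\E_n[\omega_{f,g}\xi_f]\le\pen(f)+7\eps .
\end{equation}
Next we bound $\pen(r)$. If $w_r\le5\eps$, the choice $\lambda=1$ gives $\pen(r)\le10\eps$. Otherwise $\lambda^\circ=\sqrt{5\eps/w_r}$ lies in $[n^{-1/2},1)$, so $\Lambda$ contains a point of $[\lambda^\circ/2,\lambda^\circ]$. That point gives $\pen(r)\le\frac52\sqrt{5\eps w_r}$. Using \eqref{eq:g2} in the second case, we find in both cases that
\begin{equation}\label{eq:pen2}
\pen(r)\le5.6\,\sigma_\star\sqrt\eps+10\eps .
\end{equation}

\medskip\noindent\textbf{One round.}
We have $R(\pi_f)=V_r-\Delta_f+\xi_f$, and $\ell_c(x,y)$ is affine in $y$ with slope $-\asinh(n(x-c))$. Therefore
\[
\min_{\lambda\in\Lambda}\Phi_{g,\lambda}(f)=\E_n\Bigl[\frac1J\ell_{V_g}(V_f,V_r)-2V_r+\omega_{f,g}(\Delta_f-\xi_f)\Bigr]+\pen(f).
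\]
Take $g=f_{t-1}$. By \eqref{eq:iter}, this quantity is no larger at $f_t$ than at $r$. Let $D_t=\ell_{V_g}(V_{f_t},V_r)-\ell_{V_g}(V_r,V_r)$. Since $\Delta_r=0$ and $\omega_{f_t,g}\ge1$,
\begin{align}
\frac1J\E_nD_t+\E_n\Delta_{f_t}
&\le\E_n[\omega_{f_t,g}\xi_{f_t}]-\pen(f_t)-\E_n[\omega_{r,g}\xi_r]+\pen(r)\notag\\
&\le(3\sqrt2+5.6)\,\sigma_\star\sqrt\eps+18\eps\le\eta.\label{eq:round}
\end{align}
The second line uses \eqref{eq:pen1}, \eqref{eq:g1} and \eqref{eq:pen2}. By Proposition~\ref{prop:proper}, $D_t\ge0$. So \eqref{eq:round} and \eqref{eq:g3} give
\begin{equation}\label{eq:sub}
\Subopt(\pi_K)\le2\eta+2\eps\le3\eta.
\end{equation}

\medskip\noindent\textbf{The recursion.}
Let $u_t=|V_{f_t}-V_r|$, $e_t=\E_nu_t$ and $\rho=2J\eta$. Note that $\rho\ge1/n$. Cauchy--Schwarz, Proposition~\ref{prop:proper} and \eqref{eq:round} yield
\[
e_t^2\le\E_n\Bigl[\frac{u_t^2}{u_t+u_{t-1}+1/n}\Bigr]\Bigl(e_t+e_{t-1}+\frac1n\Bigr)\le\rho\,(e_t+e_{t-1}+\rho).
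\]
If $e_t>3\rho$, then $\rho e_t+\rho^2\le\frac49e_t^2$, and so $e_t^2\le3\rho\, e_{t-1}$. Hence $z_t=\max\{1,e_t/(3\rho)\}$ satisfies $z_t\le\sqrt{z_{t-1}}$ in every round. Since $z_0\le n$, we get $z_K\le n^{2^{-K}}\le2$, that is, $e_K\le12J\eta$. By \eqref{eq:g3},
\[
\E|V_{f_K}-V_r|\le24J\eta+2\eps .
\]
Finally, $|f_K(S,\pi_K)-r(S,\pi_K)|\le u_K+\Delta_{f_K}$, so \eqref{eq:sub} gives $\MAE_{\pi_K}(f_K)\le24J\eta+2\eta+4\eps$. Both bounds are at most $26J\eta$.
\end{proof}

\section{Proof of the Negative Results}\label{app:neg}

\subsection{All Learners}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $p=\max\{4\sigma^2,d/(2n)\}\le1$ and $h=\sqrt{d/(2np)}\le1$. Contexts $1,\dots,d$ have probability $p/d$ each. Context $0$ has the remaining probability, and both rewards there equal $1$. For $\theta\in\{-1,1\}^d$, let $R(1)$ at context $j\ge1$ be Bernoulli with mean $(1+\theta_jh)/2$, and let $R(2)=1-R(1)$. The class $\cF$ consists of the $2^d$ mean functions. We have $\sigma_\star^2=p(1-h^2)/4\le\sigma^2$, because either $p=4\sigma^2$ or $h=1$.

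If two sign vectors differ in one coordinate, the laws of one observation have Hellinger affinity
\[
1-\frac pd\bigl(1-\sqrt{1-h^2}\bigr)\ge1-\frac{ph^2}d=1-\frac1{2n}.
\]
The affinity of the two samples is therefore at least $1/2$. By Lemma~\ref{lem:classical}(b), for uniform $\theta$ the learner plays the wrong action at each $j\ge1$ with probability at least $1/16$. So $\E\Subopt(\hat\pi)\ge ph/16$ for some $\theta$. Since $\Subopt(\hat\pi)\le ph$ always, $\Subopt(\hat\pi)\ge ph/32$ with probability at least $1/32$. To finish, note that
\[
ph=\max\Bigl\{\sigma\sqrt{\frac{2d}n},\frac d{2n}\Bigr\}\ge\frac14\Bigl(\sigma\sqrt{\frac dn}+\frac dn\Bigr).\qedhere
\]
\end{proof}

\subsection{Fixed Losses}

\paragraph{Construction.}
Let $M=\lceil\sqrt{2n/A}\rceil$ and $h=1/(2M)$. Since $n\ge A$,
\begin{equation}\label{eq:h}
\tfrac15\sqrt{A/n}\le h\le\tfrac12\sqrt{A/n}.
\end{equation}
Put $G(x)=\ell(x,0)-\ell(x,1)$ and $\Gamma=G(3/4)-G(1/4)$. Split $[1/4,3/4]$ into $M$ intervals of length $h$. The increments of $G$ over them sum to $\Gamma$, so one of them, $[x,x+h]$, satisfies
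\begin{equation}\label{eq:pigeon}
G(x+h)-G(x)\le|\Gamma|/M.
\end{equation}
The contexts $s$ and $s'$ have probabilities $1-1/n$ and $1/n$. Let $\cF=\{f,g\}$, where
\[
f(s,\cdot)=(x,\,x+h,\,\tfrac18,\dots,\tfrac18),\qquad
g(s,\cdot)=(x+h,\,x,\,\tfrac18,\dots,\tfrac18),
\]
$f(s',\cdot)\equiv1/4$ and $g(s',\cdot)\equiv3/4$. When $A=1$, only the first coordinate of each vector is kept, here and below. We define reward vectors $R^f$ and $R^g$ jointly.
\begin{enumerate}
\item At $s$, with probability $1-h$, both equal $(z,z,\frac18,\dots,\frac18)$, where $z=x/(1-h)\le1$. Otherwise a \emph{spike} occurs: $R^f=(0,1,\frac18,\dots,\frac18)$ and $R^g=(1,0,\frac18,\dots,\frac18)$.
\item At $s'$, draw $U\sim\mathrm{Bernoulli}(1/4)$. Every coordinate of $R^f$ equals $U$, and every coordinate of $R^g$ equals $1-U$.
\end{enumerate}
The conditional means are $f$ and $g$, so both problems are realizable. In both, $\sigma_\star^2\le h+1/(4n)\le\sqrt{A/n}$.

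\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Draw $n$ independent copies of $(S,R^f,R^g)$, giving coupled samples $D^f$ and $D^g$. Let $Z(D)$ be the objective in \eqref{eq:erm} at $f$ minus the objective at $g$, on the sample $D$. Only spikes and visits to $s'$ contribute to $Z(D^g)-Z(D^f)$. A spike contributes $\min\{A,2\}\,(G(x+h)-G(x))$, which is at most $2|\Gamma|/M$ by \eqref{eq:pigeon}. A visit to $s'$ contributes $A\Gamma$ if $U=0$ and $-A\Gamma$ if $U=1$.

Consider the event that $s'$ occurs exactly once, that its contribution is $-A|\Gamma|$, and that there are at most $AM/2$ spikes. The first condition has probability $(1-1/n)^{n-1}\ge1/e$. Given the first, the second has probability at least $1/4$. Given both, the expected number of spikes is $(n-1)h\le AM/4$, so the third has probability at least $1/2$ by Markov's inequality. The event thus has probability at least $1/(8e)$, and on it $Z(D^g)\le Z(D^f)$.

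The method selects $g$ exactly when $Z>0$, or exactly when $Z\ge0$, depending on the tie-breaking order. On our event, if it selects $g$ from $D^g$, then it also selects $g$ from $D^f$. It therefore errs on at least one of the two samples. Hence on one of the two problems it errs with probability at least $1/(16e)\ge1/44$. When it errs, its MAE along $\pi^\star$ is at least $(1-1/n)h\ge h/2$. If $A\ge2$, the same is true of its suboptimality. Now apply \eqref{eq:h}.
\end{proof}

\subsection{Per-Action Oracles}

\paragraph{Construction.}
Identify $\cA$ with the vector space $\mathbb F_2^k$, and let $N=Am/64$, an integer with $m<N\le n$. Contexts $1,\dots,N$ have probability $1/n$ each. Context $0$ has the remaining probability, and all rewards and all functions equal $1$ there. Sums over $s$ below run from $1$ to $N$. For sets of actions $E=(E_1,\dots,E_N)$, define
\[
f_E(s,a)=\tfrac12+\tfrac12\II\{a\in E_s\},\qquad 1\le s\le N.
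\]
Call a set of actions a \emph{flat} if it is empty or an affine subspace. Let $\cG$ consist of those $f_E$ for which every $E_s$ is a flat and at most $m$ of the $E_s$ are nonempty.

For $\theta\in\cA^N$, the rewards at context $s\ge1$ are
\[
R(a)=\II\{\langle w,a-\theta_s\rangle=0\},
\]
where $w$ is drawn uniformly from $\mathbb F_2^k$, afresh for each observation. This is the Hadamard encoding also used in private distribution estimation \citep{acharya2019}. The mean function is $r_\theta=f_{(\{\theta_1\},\dots,\{\theta_N\})}$, so $v^\star=1$. Let $\cF_\theta=\cG\cup\{r_\theta\}$. Since $N>m$, its size is $|\cG|+1$ for every $\theta$. A nonempty flat is the affine span of a $(k+1)$-tuple of points, and $\sum_{j\le m}\binom Nj\le(eN/m)^m$. Therefore
\[
|\cF_\theta|\le1+(eA/64)^mA^{(k+1)m}\le A^{(k+2)m},
\qquad\text{so}\qquad\log_2|\cF_\theta|\le2k^2m .
\]

The oracle for $\cF_\theta$ returns $r_\theta$ if its objective is strictly smaller than that of every member of $\cG$. Otherwise it returns the first minimizer over $\cG$ in a fixed order. Before doing so, it replaces infinite losses by a finite number, chosen so large that any $\{\frac12,1\}$-valued function incurring it is worse than any such function that does not. This number depends only on the call, and the answer remains a minimizer of the original objective. We may thus assume that all losses are finite.

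With $c(s,a)=\ell_{s,a}(1/2)-\ell_{s,a}(1)$, a call amounts to maximizing the \emph{gain} $\sum_s\sum_{a\in E_s}c(s,a)$ of $f_E$. The next lemma shows that $r_\theta$ is unlikely to win any given call.

\begin{lemma}\label{lem:hide}
Let $B_1,\dots,B_N$ be nonempty flats with $\sum_s1/|B_s|\le m/2$, and let the $\theta_s$ be independent and uniform on $B_s$. For every fixed real-valued $c$, the gain of $r_\theta$ exceeds the largest gain in $\cG$ with probability at most $\exp(-32m/A^3)$.
\end{lemma}

\begin{proof}
Let $\beta_s\ge0$ be the maximum of $\sum_{a\in H}c(s,a)$ over flats $H$, and let $\tau$ be the $m$th largest of $\beta_1,\dots,\beta_N$. The largest gain in $\cG$ is the sum of the $m$ largest $\beta_s$, which equals $m\tau+\sum_s(\beta_s-\tau)_+$. So the event in question is
\[
\sum_sY_s>m\tau,\qquad\text{where }Y_s=c(s,\theta_s)-(\beta_s-\tau)_+ .
\]
Singletons are flats, so $c(s,\theta_s)\le\beta_s$ and $Y_s\le\tau$. Since $B_s$ is a flat,
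\[
\E Y_s\le\frac{\beta_s}{|B_s|}-(\beta_s-\tau)_+\le\frac{\tau}{|B_s|}.
\]
If $\tau=0$, the event is impossible. Otherwise let $Z_s=\max\{Y_s/\tau,\,1-A\}\in[1-A,1]$. We claim that $\E Z_s\le1/|B_s|$. If $Z_s=Y_s/\tau$ for every value of $\theta_s$, this is the previous display. If not, one of the $|B_s|$ equally likely values of $Z_s$ is $1-A$ and the others are at most $1$, so $\E Z_s\le0$. Thus $\sum_s\E Z_s\le m/2$. Since $Y_s\le\tau Z_s$, Lemma~\ref{lem:classical}(a) gives
\[
\PP\Bigl(\sum_sY_s>m\tau\Bigr)\le\PP\Bigl(\sum_s(Z_s-\E Z_s)>\frac m2\Bigr)\le\exp\Bigl(-\frac{m^2}{2NA^2}\Bigr)=\exp\Bigl(-\frac{32m}{A^3}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Draw $\theta$ uniformly. A reward vector observed at $s\ge1$ is the indicator of a set $H$ that is either an affine hyperplane or all of $\cA$. Given $\theta$, each such $H$ has probability $\II\{\theta_s\in H\}/A$. Hence, given the sample, the $\theta_s$ are independent and $\theta_s$ is uniform on the intersection $B_s$ of the sets observed at $s$, with $B_s=\cA$ if there are none. Each $B_s$ is a nonempty flat. If $s$ occurs $n_s$ times, then $|B_s|\ge A2^{-n_s}$. Since $\E2^{n_s}=(1+1/n)^n\le e$, the variable $W=\sum_s1/|B_s|$ satisfies
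\[
\E W\le\frac{eN}A=\frac{em}{64},\qquad\PP(W>m/2)\le\frac e{32}.
\]

Consider a simulated run of the learner, with the same sample and internal randomness, in which every call is answered by the first minimizer over $\cG$. Its calls and its output $\tilde\pi$ are functions of the sample and the internal randomness alone. The real run is identical to the simulated one unless $r_\theta$ strictly beats $\cG$ on one of the simulated calls. Condition on the sample and the internal randomness. If $W\le m/2$, then Lemma~\ref{lem:hide} and a union bound show that the runs differ with probability at most $Q\exp(-32m/A^3)\le1/8$.

Under the same conditioning, the expectation of $\sum_s\tilde\pi(\theta_s\mid s)$ is at most $W$. By Markov's inequality, this sum is at least $N/2$ with unconditional probability at most $2e/A\le e/64$. Whenever it is less than $N/2$,
\[
\Subopt(\tilde\pi)=\frac1{2n}\sum_s\bigl(1-\tilde\pi(\theta_s\mid s)\bigr)\ge\frac N{4n}=\frac{Am}{256n}.
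\]
The real output therefore satisfies this bound with probability at least $1-e/32-1/8-e/64>2/3$. This probability is an average over $\theta$, so some fixed $\theta$ attains it.
\end{proof}

\section{Technical Results}

\begin{lemma}\label{lem:conc}
Let $\E_nZ$ be the average of $n$ independent copies of $Z$, and let $\eps>0$. Each of the following statements holds with probability at least $1-e^{-n\eps}$.
\begin{enumerate}
\item[(a)] If $|Z|\le1$, $\E Z=0$ and $\E Z^2\le v$, then $\E_nZ\le\sqrt{2v\eps}+\eps/3$.
\item[(b)] If $Z\in[0,1]$ has mean $\mu$, then $\mu\le2\E_nZ+2\eps$ and $\sqrt\mu\le\sqrt{\E_nZ}+\sqrt{2\eps}$.
\item[(c)] If $Z\in[0,1]$ has mean $\mu$, then $\sqrt{\E_nZ}\le\sqrt\mu+\sqrt{\eps/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bernstein's inequality \citep[Theorem~2.10]{boucheron2013}. Applied to $Z-\mu$ with $v=\mu$, it gives $\E_nZ\le\mu+\sqrt{2\mu\eps}+\eps/3\le(\sqrt\mu+\sqrt{\eps/2})^2$, which is (c).

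For (b), the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\E e^{\lambda(\mu-Z)}\le e^{\lambda^2\mu/2}$ for $\lambda\ge0$. By Chernoff's method, $\E_nZ\ge\mu-\sqrt{2\mu\eps}$ with probability at least $1-e^{-n\eps}$. The first claim follows from $\sqrt{2\mu\eps}\le\mu/2+\eps$. The second is trivial if $\mu\le2\eps$, and otherwise follows from $(\sqrt\mu-\sqrt{2\eps})^2\le\mu-\sqrt{2\mu\eps}$.
\end{proof}

\begin{lemma}\label{lem:classical}
The following two inequalities are classical.
\begin{enumerate}
\item[(a)] (Hoeffding; \citealp[Theorem~2.8]{boucheron2013}.) If $Z_1,\dots,Z_N$ are independent and each lies in an interval of length $L$, then $\PP(\sum_s(Z_s-\E Z_s)\ge t)\le\exp(-2t^2/(NL^2))$ for all $t>0$.
\item[(b)] (Le Cam; \citealp[Lemma~2.3]{tsybakov2009}.) The two error probabilities of any randomized test between distributions $P$ and $P'$ sum to at least $\int\min\{dP,dP'\}\ge\frac12\bigl(\int\sqrt{dP\,dP'}\bigr)^2$.
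\end{enumerate}
\end{lemma}

\end{document}
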